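# Robust Mean Estimation Against Almost Oblivious Adversaries

Claude

*Autonomous unpublished manuscript*

**Keywords:** robust mean estimation, information leakage, statistical query lower bounds

## Abstract

In Li's noise-oblivious model, an adversary corrupts an $\alpha$ fraction of $n$ samples before the noise is added, and the mean of a Gaussian can be estimated to any accuracy. We ask how much the adversary may learn about the noise before this fails. We let the corruptions have mutual information $b\alpha n$ with the noise, that is, $b$ nats per corrupted sample.

Suppose the noise is $N(0,I_d)$, $\alpha\le0.49$, $b>0$, and $n$ exceeds a polynomial in $d,1/\alpha,1/b$. We show that the minimax error is $\Theta(\alpha/\sqrt{\log(e+1/b)})$. For $b\le1$, a polynomial time algorithm attains it without knowing $b$. For $1\le b\le\log(e/\alpha)$, the same algorithm has error $O(\alpha\sqrt b)$, although $O(\alpha)$ is statistically possible. As $b$ grows in this range, error $o(\alpha\sqrt b)$ requires superpolynomial complexity in the statistical query model. Thus the known rates for noise-oblivious, Huber, and fully adaptive contamination lie on one curve, and the computational gap opens beyond a constant number of bits per outlier. For one-dimensional Laplace noise and large $n$, the minimax error is $\Theta(\alpha\min\{1,b^{1/3}\})$.

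# Chapter 1. Introduction

## 1.1 Background

The accuracy with which one can estimate the mean of $N(\mu,I_d)$ from an $\alpha$-corrupted sample depends on what the adversary knows.

In the *replacement model*, the adversary inspects the sample and replaces any $\alpha n$ points. The optimal error is $\Theta(\alpha)$. Efficient algorithms achieve $O(\alpha\sqrt{\log(1/\alpha)})$ [DKK+16; DK23], and Diakonikolas, Kane, and Stewart [DKS17] gave a statistical query (SQ) lower bound against improving this. In *Huber's model* [Hub64], the adversary only adds points, and error $O(\alpha)$ is achievable efficiently [DKK+18].

In Li's *noise-oblivious model* [Li23], also called mean-shift contamination, the adversary moves $\alpha n$ of the means and independent noise is added afterwards. Li used the sparse Fourier transform to obtain arbitrarily small error. The one-dimensional Gaussian problem has roots in multiple testing [CJ10], and its minimax rate is due to Kotekal and Gao [KG25]. For $\alpha\le0.49$, Diakonikolas, Iakovidis, Kane, and Pittas [DIKP25] obtained error $\varepsilon$ in $d$ dimensions from $\widetilde O(d/\varepsilon^{2+o(1)}+2^{O(1/\varepsilon^2)})$ samples, in sample-polynomial time. Other noise distributions are treated in [KKLZ26; DIKL26].

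All these consistency results assume that the corruptions are exactly independent of the noise. The assumption looks fragile, because the Gaussian estimators amplify the data by a factor exponential in $1/\varepsilon^2$. This suggests a question: *how oblivious does the adversary have to be?*

Comparisons of oblivious and adaptive adversaries [CHL+23; BV25] concern the two extremes. We measure the adversary's knowledge by mutual information, as is done for the analyst in adaptive data analysis [RZ16; BMN+18]. Partially informed adversaries also appear in coding theory [DJL19]. We do not know of earlier work on this question in robust mean estimation.

## 1.2 Our Results and Techniques

**Definition 1.** *Let $\eta=(\eta_1,\dots,\eta_n)$ be i.i.d. noise. An adversary produces $z=(z_1,\dots,z_n)$, jointly distributed with $\eta$, such that $S=\{i:z_i\ne\mu\}$ always has at most $\alpha n$ elements. The algorithm receives $y_i=z_i+\eta_i$. The adversary is **$(\alpha,b)$-leaky** if $I(z;\eta)\le b\alpha n$, and **weakly $(\alpha,b)$-leaky** if $I(S;\eta)\le b\alpha n$.*

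For example, an adversary who reads any $b\alpha n$-bit function of the whole noise vector is $(\alpha,b)$-leaky. The three models above fit in as follows.

- The noise-oblivious adversary is the $(\alpha,0)$-leaky one.
- Huber's adversary, with at most $\alpha n$ outliers, is weakly $(\alpha,0)$-leaky.
- Every replacement adversary is weakly $(\alpha,\log(e/\alpha))$-leaky, since $S$ takes at most $(e/\alpha)^{\alpha n}$ values.

Write
$$\psi(x)=\frac1{\sqrt{\log(e+1/x)}},\qquad b'=\max\Big\{b,\frac1{\alpha^2n}\Big\}.$$
Throughout, $0<\alpha\le0.49$, $n\ge2$, and $K_0$ is a large absolute constant.

**Theorem 1.1.** *Let the noise be $N(0,I_d)$, let $n\ge K_0d\log n/\alpha^2$, and put*
$$\beta=\min\{b,\log(e/\alpha)\}+\frac{d\log n}{\alpha^2n}.$$
*There is a $\mathrm{poly}(n)$ time algorithm, given $\alpha$ but not $b$, such that against every $(\alpha,b)$-leaky adversary, with probability at least $0.9$,*
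$$\|\hat\mu-\mu\|_2=O\big(\alpha\psi(\beta)+\alpha\sqrt\beta\big).$$
*If $b\ge1$, it is enough that the adversary be weakly $(\alpha,b)$-leaky.*

**Theorem 1.2.** *For $N(0,I_d)$ noise, every estimator has error $\Omega(\alpha\psi(b'))$ with probability at least $1/3$, for some mean and some $(\alpha,b)$-leaky adversary.*

For $b\le1$ we have $\sqrt\beta=O(\psi(\beta))$, and the two bounds match whenever $\alpha^2n\ge K_0(d\log n)^{1.01}$. In particular, for fixed $\alpha$ and $d$, consistent estimation is possible if and only if the total leakage is $o(n)$. Leaking $n^{0.99}$ bits changes the optimal error by only a constant factor.

For $b\ge1$, directional medians achieve error $O(\alpha)$ in exponential time [DK23]. The next theorem gives evidence that efficient algorithms must pay the factor $\sqrt b$. SQ algorithms access a single distribution, so here the pairs $(z_i,\eta_i)$ are i.i.d.

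**Theorem 1.3.** *Let $m\ge2$ be an integer, let $4m^2\le b\le\log(e/\alpha)$, and let $d$ be large enough in terms of $m$. Suppose an SQ algorithm has error at most $\alpha\sqrt b/(200m^3)$ with probability $2/3$ whenever the noise is $N(0,I_d)$, $\Pr[z_i\ne\mu]\le\alpha/2$, and $I(z_i;\eta_i)\le b\alpha$. Then it makes $2^{\Omega(\sqrt d)}$ queries, or a query of tolerance less than $4d^{-(m+1)/8}$.*

For $b>0$ and enough samples, the Gaussian picture is therefore the following.

| Leakage per outlier | Minimax error | Polynomial time error |
|---|---|---|
| $b\le1$ | $\Theta\big(\alpha/\sqrt{\log(e+1/b)}\big)$ | the same |
| $1\le b\le\log(e/\alpha)$ | $\Theta(\alpha)$ | $O(\alpha\sqrt b)$, with an SQ barrier to $o(\alpha\sqrt b)$ |

For Laplace noise, the error depends polynomially on the leakage.

**Theorem 1.4.** *Let the noise be one-dimensional unit-variance Laplace, let $n\ge K_0\log n/\alpha^2$, and put $\beta=b+\log n/(\alpha^2n)$. Against $(\alpha,b)$-leaky adversaries, a polynomial time algorithm given $\alpha$ and $b$ has error $O(\alpha\min\{1,\beta^{1/3}\})$ with probability $0.9$. Every estimator has error $\Omega(\alpha\min\{1,b'\}^{1/3})$ with probability at least $1/3$ on some instance.*

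**Techniques.** A generic way to tolerate leakage is to run an oblivious algorithm on about $b\alpha n$ blocks and take a median. Each block needs at least $d$ samples, so this requires $b\alpha\lesssim1/d$. Our tolerance does not depend on the dimension.

The thesis [Li23] ends with an unsuccessful attempt to use the noncentral chi-squared transform, which at a complex argument gives an unbounded statistic. At a real, matrix-valued argument $C$ the statistic is bounded, and we use it as the potential function of a filter. The filter increases $C$ along directions of excess variance. Every step lowers the potential, while the inliers keep it close to $1$. So $C$ ends with small trace and has few large eigenvalues. Away from their eigenspace a weighted mean is accurate, and on it we read the mean from Fourier phases, as Li does.

Gaussian reweighting, one-sided control of the outliers, and reduction to a small subspace all come from [DIKP25]. That work uses isotropic weights on nested subspaces, with fresh samples in each round. The new ingredients here are the anisotropic filter, its potential, and an analysis under leakage with the right dependence on $\alpha$. At $b=0$ and constant $\alpha$, the sample bound of [DIKP25] is better than ours, which multiplies $\widetilde O(d)$ by $2^{O(1/\varepsilon^2)}$.

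The statistical lower bounds rest on a simple attack: by erasing samples with a slightly biased coin, the adversary turns two close distributions into the same distribution at little cost in information. The SQ bound adapts the Legendre construction of [DKS17] to an information budget.

# Chapter 2. Preliminaries

## 2.1 Notations

Logarithms are natural, norms are Euclidean, and hidden constants are absolute. We write $G$ for a standard normal variable and $\phi$ for its density. Running times count real arithmetic operations, elementary functions, and eigendecompositions.

## 2.2 Gaussian Weights

Let $\mathcal C=\{C:\ I/(8n)\preceq C\preceq I/2\}$ and $C_0=I/(8n)$. For $C\in\mathcal C$, put
$$\Gamma=(I-C)^{-1},\qquad w_C(x)=\det(\Gamma)^{1/2}\exp\big(-\tfrac12x^{\mathrm T}(\Gamma-I)x\big).$$
Since $\Gamma-I\succeq C$ and $-\frac12\log(1-u)\le u$ on $[0,1/2]$, we have
$$\det(\Gamma)^{1/2}\le e^{\operatorname{tr}C},\qquad w_C(x)\le e^{\operatorname{tr}C}e^{-\|x\|^2/(16n)}.\tag{1}$$

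**Fact 2.1.** *Let $x\sim N(z,I)$, let $v$ be a unit vector, and let $\sigma^2=v^{\mathrm T}\Gamma v\in[1,2]$. Then for $g$ of polynomial growth,*
$$\mathbb E\big[w_C(x)\,g(v^{\mathrm T}\Gamma x)\big]=e^{-z^{\mathrm T}Cz/2}\;\mathbb E\,g(v^{\mathrm T}z+\sigma G).$$

Indeed, $w_C$ times the density of $N(z,I)$ equals $e^{-z^{\mathrm T}Cz/2}$ times the density of $N(\Gamma^{-1}z,\Gamma^{-1})$.

## 2.3 Leakage and Concentration

The next fact is standard; see, e.g., [BMN+18].

**Fact 2.2.** *Let $E$ be a set with $\Pr_\eta[(x,\eta)\in E]\le e^{-r}$ for every fixed $x$. Then $\Pr[(X,\eta)\in E]\le(I(X;\eta)+\log2)/r$ for every random variable $X$.*

It follows from data processing, since $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\ge p\log(1/q)-\log2$.

Fix an absolute constant $r_0$, chosen in Section 3.1. A *probe* is a triple $(c,C,v)$ with $\|c-\mu\|\le r_0$, $C\in\mathcal C$, and $\|v\|=1$. Although $C$ has order $d^2$ parameters, uniform concentration over probes costs only $d\log n$.

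**Lemma 2.3.** *Let $d\le n$, let $J\subseteq[n]$ be fixed, and let $x_i\sim N(z_i,I)$ be independent, with fixed $z_i$. Let $r\ge1$ and $\tau=d\log n+r$. Assume one of the following:*

- *(a) $|g|\le1$ and $g$ is $n$-Lipschitz;*
- *(b) $g(t)=t$ and every $z_i=\mu$;*
- *(c) $g(t)=t^2$ and every $z_i=\mu$.*

*With probability at least $1-e^{-r}$, for all probes, the function $f(x)=w_C(x-c)\,g(v^{\mathrm T}\Gamma(x-c))$ satisfies*
$$\Big|\sum_{i\in J}\big(f(x_i)-\mathbb Ef(x_i)\big)\Big|=O\big(e^{\operatorname{tr}C}\sqrt{|J|\tau}\big),$$
*with an additional term $O(e^{\operatorname{tr}C}\tau)$ in case (c).*

*Proof.* Assume $J\neq\emptyset$, and divide $f$ by $\det(\Gamma)^{1/2}\le e^{\operatorname{tr}C}$. The result is $O(1/n)$ wherever $\|x-\mu\|>n$. So we may multiply it by $\chi(x)=\mathbb 1[\|x-\mu\|\le n]$, changing the sum by $O(1)$. Next,
$$\exp\big(-\tfrac12(x-c)^{\mathrm T}(\Gamma-I)(x-c)\big)=\mathbb E_{\omega\sim N(0,\Gamma-I)}\cos\big(\omega^{\mathrm T}(x-c)\big).$$
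We have $\Pr[\|\omega\|>n^3]\le n^{-5}$, and the factor $g$ is $O(n^2)$ on the support of $\chi$. Hence such $\omega$ contribute $O(1)$ to the sum. It remains to bound the deviation uniformly over the functions
$$\chi(x)\cos\big(\omega^{\mathrm T}(x-c)\big)\,g\big(u^{\mathrm T}(x-c)\big),\qquad\|\omega\|\le n^3,\quad\|c-\mu\|\le r_0,\quad\|u\|\le2.$$
These are $n^{O(1)}$-Lipschitz in $(\omega,c,u)$, uniformly in $x$. So a net of $n^{O(d)}$ parameters approximates them within $1/n$. Evaluated at $x_i$, each function has sub-Gaussian norm $O(1)$ in cases (a) and (b), and sub-exponential norm $O(1)$ in case (c). Hoeffding's or Bernstein's inequality and a union bound finish the proof. □

## 2.4 A Rough Estimate

**Fact 2.4** ([ZJS20]). *Let $\alpha\le0.49$. Suppose that some set of at least $(1-\alpha)n$ of the points $y_1,\dots,y_n$ has empirical covariance at most $4I$. Then a polynomial time filter returns a point within $O(\sqrt\alpha)$ of the mean of that set.*

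# Chapter 3. Algorithm for Robust Mean Estimation

Except in Section 3.3, we work under the hypotheses of Theorem 1.1. If $b>\log(e/\alpha)$, we replace $b$ by $\log(e/\alpha)$ and regard the adversary as weakly leaky. Thus $\beta=b+d\log n/(\alpha^2n)$ and $I(S;\eta)\le b\alpha n$. If $b<1$, then also $I(z;\eta)\le b\alpha n$.

## 3.1 Preprocessing

With probability $0.98$, we have $\frac1n\sum_i\eta_i\eta_i^{\mathrm T}\preceq2I$ and $\|\frac1n\sum_i\eta_i\|\le\alpha$. Then, whatever $S$ is, the inliers have covariance at most $4I$. By Cauchy–Schwarz, $\|\frac1n\sum_{i\in S}\eta_i\|\le\sqrt{2\alpha}$, so their mean is within $O(\sqrt\alpha)$ of $\mu$. Fact 2.4 gives a center $c$ with
$$\|c-\mu\|\le r_0\sqrt\alpha,\tag{2}$$
where $r_0$ is an absolute constant.

For a probe $(c,C,v)$, write
$$w_i=w_C(y_i-c),\quad t_i=v^{\mathrm T}\Gamma(y_i-c),\quad a=v^{\mathrm T}(\mu-c),\quad a_i=v^{\mathrm T}(z_i-c),$$
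$$k_i=e^{-(z_i-c)^{\mathrm T}C(z_i-c)/2}\le1,\qquad p=\frac1n\sum_{i\notin S}k_i.$$
For the center in (2), we have $(1-\alpha)e^{-r_0^2\alpha/4}\le p\le1$. So $p=\Omega(1)$ and $1-p=O(\alpha)$.

We will aim at error $O(\alpha\rho)$ for each $\rho$ in $\mathcal R$, the set of powers of two in $[(\log n)^{-1/2},n]$. Let $\mathcal G$ consist of

- the functions $\cos(\kappa t)$ and $\sin(\kappa t)$ for $\kappa\in\frac1n\mathbb Z\cap[0,n]$, which include the constant $1$;
- the functions $\min\{\rho^2(t\pm\rho)^2,1\}$ for $\rho\in\mathcal R$ with $\rho<1$.

**Lemma 3.1.** *With probability at least $0.97$, the following hold for all probes.*

*(E1) For $g\in\mathcal G$ and for $g(t)=t$,*
$$\frac1n\sum_{i\notin S}w_ig(t_i)=p\,\mathbb Eg(a+\sigma G)\pm O\big(e^{\operatorname{tr}C}\alpha\sqrt\beta\big).$$
*For $g(t)=t^2$, the same holds with $\sqrt\beta+\beta$ in place of $\sqrt\beta$.*

*(E2) If $b<1$, then for $g\in\mathcal G$,*
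$$\frac1n\sum_{i\in S}w_ig(t_i)=\frac1n\sum_{i\in S}k_i\,\mathbb Eg(a_i+\sigma G)\pm O\big(e^{\operatorname{tr}C}\alpha\sqrt\beta\big).$$

*The expectations are over $G$ only.*

*Proof.* Fact 2.1 identifies the main terms. There are $O(n^2)$ functions $g$, so a union bound over them adds $O(\log n)$ to $r$ in Lemma 2.3.

Write the inlier sum as the sum over all $n$ clean points $\mu+\eta_i$, minus the sum over the clean points with $i\in S$. The first sum does not involve the adversary. We apply Lemma 2.3 to it with $\tau=O(d\log n)$, and use $d\log n/n\le\sqrt{d\log n/n}\le\alpha\sqrt\beta$.

For the second sum, apply Lemma 2.3 to each fixed value of $S$, with total failure probability $e^{-100(b\alpha n+1)}$. Then $\tau=O(b\alpha n+d\log n)=O(\alpha n\beta)$. Hence $\sqrt{|S|\tau}/n=O(\alpha\sqrt\beta)$ and $\tau/n=O(\alpha\beta)$. By Fact 2.2 with $X=S$, these bounds fail for the actual $S$ with probability at most $0.01$.

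For (E2), repeat the last argument for each fixed value of $z$, and use Fact 2.2 with $X=z$. □

From now on we assume (2), (E1), and (E2), and the analysis is deterministic. Let $\beta_0<1$ be a small absolute constant. Call $\rho\in\mathcal R$ *admissible* if
$$\rho\ge1\text{ and }\beta\le\rho^2,\qquad\text{or}\qquad\rho<1\text{ and }\beta\le\beta_0e^{-4/\rho^2}.$$
In the second case $b<1$, so (E2) is available. Every element of $\mathcal R$ larger than an admissible one is admissible. Since $1/n\le\beta\le1+\log(e/\alpha)$, a smallest admissible value $\rho_*$ exists, and
$$\rho_*=O\big(\psi(\beta)+\sqrt\beta\big).\tag{3}$$

## 3.2 One-Dimensional Gaussian Case

We first estimate a single projection of the mean.

**Lemma 3.2.** *Let $\rho<1$ be admissible. Given any unit vector $v$, one can compute in polynomial time a number $\hat a_v$ with $|\hat a_v-v^{\mathrm T}(\mu-c)|\le8\alpha\rho$.*

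*Proof.* Take $C=C_0$, whose trace is at most $1/8$. Let $\Phi(\kappa)=\frac1n\sum_jw_je^{\mathrm i\kappa t_j}$ for $\kappa\in\frac1n\mathbb Z\cap[0,1/\rho]$. By (E1), (E2), and $\sigma^2\le2$,
$$e^{\kappa^2\sigma^2/2}\,\Phi(\kappa)=e^{\mathrm i\kappa a}(p+\zeta_\kappa),\qquad|\zeta_\kappa|\le\alpha+O\big(\alpha e^{1/\rho^2}\sqrt\beta\big)\le1.01\alpha,$$
provided $\beta_0$ is small enough. Since $n$ is large, $p\ge(1-\alpha)e^{-r_0^2/(16n)}\ge0.505$. So $\gamma_\kappa=\operatorname{Arg}(p+\zeta_\kappa)$ satisfies
$$|\gamma_\kappa|\le\arcsin(2\alpha)\le\min\{1.4,\,4\alpha\}.$$
Consecutive values of $\kappa a+\gamma_\kappa$ differ by at most $r_0/n+2.8<\pi$. Therefore the following sum telescopes:
$$\hat a_v:=\rho\sum_{j=1}^{n/\rho}\operatorname{Arg}\frac{\Phi(j/n)}{\Phi((j-1)/n)}=a+\rho(\gamma_{1/\rho}-\gamma_0).\qquad\square$$

## 3.3 One-Dimensional Laplace Case

*Proof of Theorem 1.4, upper bound.* With probability $0.99$, the empirical distribution function of the noise is uniformly within $\alpha/100$ of the true one. Then the sample median is within $O(\alpha)$ of $\mu$, whatever the adversary does. Let $h=K\beta^{1/3}$ for a large constant $K$. If $h>1$, output the median.

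Otherwise, let $u$ be a fixed smooth function supported in $[-2,2]$. Put $u_h(x)=u(x/h)$ and $\tilde u_h=u_h-u_h''/2$. The noise has characteristic function $1/(1+t^2/2)$, so $\mathbb E\,\tilde u_h(z+\eta_1)=u_h(z)$ for fixed $z$. Also $\tilde u_h(z+\eta_1)$ is bounded by $O(h^{-2})$ and has variance $O(h^{-3})$, because the noise has a bounded density.

Let $U(x)=\frac1n\sum_i\tilde u_h(y_i-x)$. Split this into the three sums in the proof of Lemma 3.1. Apply Bernstein's inequality on a net of $n^{O(1)}$ values of $x$, followed by Fact 2.2. With probability $0.97$, uniformly for $|x-\mu|=O(1)$,
$$\Big|U(x)-\frac1n\sum_iu_h(z_i-x)\Big|=O\Big(\alpha\sqrt{\beta/h^3}+\alpha\beta/h^2\Big)\le\frac\alpha{200}.$$

We use this for two functions $u$. First take $0\le u\le1$, equal to $1$ on $[-1/2,1/2]$ and supported in $[-1,1]$. Let $x_1$ maximize $U$ over a grid of spacing $h$ that covers a large enough constant neighborhood of the median. The grid point nearest to $\mu$ has $U>1/2$, and every grid point farther than $h$ from $\mu$ has $U<1/2$. So $|x_1-\mu|\le h$.

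Next take $|u|\le2$ with $u(x)=x$ on $[-1,1]$, and output $x_1+hU(x_1)$. Since
$$hU(x_1)=(1-|S|/n)(\mu-x_1)\pm2\alpha h\pm\alpha h/200,$$
the error is at most $4\alpha h$. □

## 3.4 High-Dimensional Case

Fix $\rho\in\mathcal R$ and put $s=1+\rho^{-2}$. For a probe, define the inlier sums
$$A_0=\frac1n\sum_{i\notin S}w_i,\qquad A_1=\frac1n\sum_{i\notin S}w_it_i,\qquad A_2=\frac1n\sum_{i\notin S}w_i(t_i^2-\sigma^2).$$
Let $B_0,B_1,B_2$ be the same sums over $i\in S$.

**Lemma 3.3.** *If $\rho$ is admissible and $\operatorname{tr}C\le s$, then*
$$A_0=p\pm O(\alpha\rho),\qquad A_1=pa\pm O(\alpha\rho),\qquad A_2=pa^2\pm O(\alpha\rho^2),$$
$$0\le B_0=O(\alpha),\qquad2\rho|B_1|\le B_2+O(\alpha\rho^2).$$

*Proof.* Admissibility and the inequality $e^{-1/\rho^2}\le\rho^4$ give
$$e^s\sqrt\beta\le e^2\min\{\rho,\rho^4\},\qquad e^s\beta\le e^2\rho^2.$$
The first three claims now follow from (E1). For the other two, it suffices to show that $B_0=O(\alpha)$ and that, for both signs,
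$$B_2\pm2\rho B_1+\rho^2B_0=\frac1n\sum_{i\in S}w_i\big((t_i\pm\rho)^2-\sigma^2\big)\ge-O(\alpha\rho^2).\tag{4}$$

If $\rho\ge1$, then $w_i\le e^2$ by (1). So $B_0\le e^2\alpha$, and the sum in (4) is at least $-2B_0$.

If $\rho<1$, then (E2) with $g=1$ gives $B_0=O(\alpha)$. Bound $(t_i\pm\rho)^2$ from below by $\rho^{-2}\min\{\rho^2(t_i\pm\rho)^2,1\}$ and apply (E2), whose error is $O(\alpha\rho^4)$. This shows that the sum in (4) is at least
$$\frac1n\sum_{i\in S}k_i\Big(\mathbb E\min\{(a_i\pm\rho+\sigma G)^2,\rho^{-2}\}-\sigma^2\Big)-O(\alpha\rho^2).$$
For every real $x$, the variable $|x+\sigma G|$ stochastically dominates $|\sigma G|$. So each expectation is at least
$$\mathbb E\min\{\sigma^2G^2,\rho^{-2}\}\ge\sigma^2-\rho^2\sigma^4\,\mathbb EG^4\ge\sigma^2-12\rho^2,$$
which proves (4). □

### 3.4.1 The Filter

Define the potential and the excess covariance by
$$F(C)=\frac1n\sum_iw_i,\qquad\Sigma(C)=\frac1n\sum_iw_i\big(\Gamma(y_i-c)(y_i-c)^{\mathrm T}\Gamma-\Gamma\big).$$
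Thus $F(C)=A_0+B_0$ and $v^{\mathrm T}\Sigma(C)v=A_2+B_2$. By Lemma 3.3, there is an absolute constant $K_1\ge1$ such that
$$|F(C)-1|\le K_1\alpha(1+\rho)\tag{5}$$
whenever $\rho$ is admissible and $\operatorname{tr}C\le s$. Set
$$\lambda=32K_1\alpha\rho^2,\qquad\theta=\min\Big\{\frac14,\frac{\lambda e^{-s}}{300n^2}\Big\}.$$
Let $V(C)$ be the span of the eigenvectors of $C$ with eigenvalue greater than $1/4$. The filter is as follows.

1. Start from $C=C_0$.
2. While $\operatorname{tr}C\le s-1/4$ and some unit vector $v\perp V(C)$ has $v^{\mathrm T}\Sigma(C)v>4\lambda$, replace $C$ by $C+\theta vv^{\mathrm T}$.
3. Return $C$ and $V=V(C)$.

We have $C\preceq I/4$ on the invariant subspace $V(C)^\perp$. So every update keeps $C\in\mathcal C$ and $\operatorname{tr}C\le s$. Since $s\le1+\log n$, there are at most $s/\theta=\mathrm{poly}(n)$ iterations, and $\dim V\le4s=O(\log n)$.

**Lemma 3.4.** *If $\rho$ is admissible, the filter ends with $v^{\mathrm T}\Sigma(C)v\le4\lambda$ for all unit $v\perp V$. If also $\rho\ge1$, then $V=\{0\}$.*

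*Proof.* Differentiate along the line $\xi\mapsto C+\xi vv^{\mathrm T}$. We have $\Gamma'=\Gamma vv^{\mathrm T}\Gamma$, so $t_i'=\sigma^2t_i$ and $(\sigma^2)'=\sigma^4$. Therefore
$$w_i'=-\tfrac12w_i(t_i^2-\sigma^2),\qquad w_i''=\tfrac14w_i(t_i^4-6\sigma^2t_i^2+3\sigma^4).$$
By (1) and $|t_i|\le2\|y_i-c\|$, we have $w_i''\le600n^2e^s$ throughout a step. So each step satisfies
$$F(C+\theta vv^{\mathrm T})\le F(C)-2\lambda\theta+300n^2e^s\theta^2\le F(C)-\lambda\theta.$$
Each step also adds $\theta$ to the trace. Hence $\lambda(\operatorname{tr}C-\operatorname{tr}C_0)\le F(C_0)-F(C)$, and (5) gives
$$\operatorname{tr}C\le\frac18+\frac{1+\rho}{16\rho^2}\le\frac14\max\{1,\rho^{-2}\}\le s-\frac14.$$
Thus the trace condition never stops the loop. If $\rho\ge1$, the trace is at most $1/4$, so no eigenvalue exceeds $1/4$. □

### 3.4.2 The Estimator

For the final matrix $C$, let $\bar x=\frac1n\sum_iw_i\Gamma(y_i-c)$.

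**Lemma 3.5.** *If $\rho$ is admissible, then $\|\Pi_{V^\perp}(\bar x-(\mu-c))\|=O(\alpha\rho)$.*

*Proof.* Let $v\perp V$ be a unit vector. By Lemmas 3.3 and 3.4,
$$pa^2+2\rho|B_1|\le A_2+B_2+O(\alpha\rho^2)=O(\alpha\rho^2).$$
So $|B_1|=O(\alpha\rho)$. Since $p=\Omega(1)$, also $|a|=O(\rho)$. Finally,
$$v^{\mathrm T}\bar x-a=A_1+B_1-a=(p-1)a\pm O(\alpha\rho)=O(\alpha\rho),$$
because $1-p=O(\alpha)$. □

*Proof of Theorem 1.1.* The events of Section 3.1 hold together with probability at least $0.95$. For each $\rho\in\mathcal R$, run the filter.

If $\rho\ge1$ or $V=\{0\}$, let $x_V=0$. Otherwise, construct a $\frac12$-net of the unit sphere of $V$ by normalizing points of a scaled integer lattice. This takes $2^{O(\dim V)}=\mathrm{poly}(n)$ time. By linear programming, find $x_V\in V$ minimizing $\max_v|v^{\mathrm T}x_V-\hat a_v|$ over the net, with $\hat a_v$ as in Lemma 3.2.

Suppose $\rho$ is admissible. Lemma 3.2 shows that $x_V$ and $\Pi_V(\mu-c)$ differ by at most $16\alpha\rho$ in every net direction. Hence they differ by at most $32\alpha\rho$ in norm. Together with Lemmas 3.4 and 3.5, this shows that
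$$\hat\mu_\rho=c+x_V+\Pi_{V^\perp}\bar x\qquad\text{satisfies}\qquad\|\hat\mu_\rho-\mu\|\le K_2\alpha\rho$$
for an absolute constant $K_2$.

To avoid using $b$, we apply Lepski's rule [Lep91]. Output $\hat\mu_\rho$ for the smallest $\rho\in\mathcal R$ such that
$$\|\hat\mu_\rho-\hat\mu_{\rho'}\|\le2K_2\alpha\rho'\quad\text{for all }\rho'\in\mathcal R\text{ with }\rho'\ge\rho.$$
The value $\rho_*$ passes this test. So the selected value is at most $\rho_*$, and the output is within $2K_2\alpha\rho_*$ of $\hat\mu_{\rho_*}$. Its error is at most $3K_2\alpha\rho_*$, and (3) finishes the proof. □

# Chapter 4. Lower Bounds

## 4.1 The Erasure Attack

**Lemma 4.1.** *Let the noise $D$ have a density on $\mathbb R$. For $j=0,1$, let $Q_j$ be a distribution with $Q_j(\{\mu_j\})\ge1-\alpha/40$, and let $p_j$ be the density of $Q_j*D$. Suppose*
$$\Delta:=\int\frac{(p_0-p_1)^2}{\max\{p_0,p_1\}}\le\frac{\alpha^2\min\{1,b'\}}{1600}.$$
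*Then every estimator has error at least $|\mu_0-\mu_1|/2$ with probability at least $1/3$ on some $(\alpha,b)$-leaky instance.*

*Proof.* We construct adversaries for the means $\mu_0$ and $\mu_1$ that act independently on each sample. Each corrupts a sample with probability at most $\alpha/10$, and their outputs are within total variation distance $1/40$.

Suppose first that $b'=1/(\alpha^2n)$. Draw $z_i\sim Q_j$ independently of the noise. We have $\int(\sqrt{p_0}-\sqrt{p_1})^2\le\Delta$, so the distance between the $n$-fold products is at most $\sqrt{n\Delta}\le1/40$.

Now suppose that $b'=b$, and put $\gamma=\alpha/40$. Adversary $j$ draws $Z\sim Q_j$ and looks at $Y=Z+\eta_i$. It tosses a coin $E$ with
$$\Pr[E=1\mid Z,\eta_i]=(1-\gamma)\min\{1,\ p_{1-j}(Y)/p_j(Y)\}.$$
If $E=1$, it sets $z_i=Z$. Otherwise it *erases* the sample, drawing $z_i$ uniformly from $[0,\Lambda]$.

Bound the information by the KL divergence of the coin from $\mathrm{Ber}(1-\gamma)$, and bound that by the $\chi^2$ divergence:
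$$I(z_i;\eta_i)\le I(E;\eta_i\mid Z)\le\frac1\gamma\,\mathbb E\Big(1-\frac{p_{1-j}(Y)}{p_j(Y)}\Big)_+^2\le\frac\Delta\gamma\le b\alpha.$$
By Cauchy–Schwarz, the erasure probability is at most $\gamma+\sqrt\Delta$. So $\Pr[z_i\ne\mu_j]\le3\alpha/40$.

For both $j$, the unerased samples have sub-density $(1-\gamma)\min\{p_0,p_1\}$. As $\Lambda\to\infty$, the law of an erased sample approaches the uniform law on $[0,\Lambda]$ in total variation. So for large $\Lambda$ the two outputs are within distance $1/40$.

Finally, in both cases, let the adversary reset every $z_i$ to $\mu_j$ if more than $\alpha n$ samples were corrupted. This has probability at most $0.1$ by Markov's inequality, and it cannot increase $I(z;\eta)$. The adversaries are now $(\alpha,b)$-leaky, and their outputs are within distance $0.225$. So the two error probabilities sum to at least $0.775$. □

The distributions for the Gaussian case are built by moment matching, in the spirit of the oblivious lower bounds of [CJ10; KG25].

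*Proof of Theorem 1.2.* It suffices to treat $d=1$, since the remaining coordinates can be pure noise. Put
$$m=\lceil\log(e+1/b')\rceil,\qquad L=\frac{\sqrt m}4,\qquad\varepsilon=\frac{\alpha L}{200m}=\frac{\alpha}{800\sqrt m}.$$
For polynomials $f$ of degree at most $m$, Bernstein's inequality [BE95] gives $|f'(x)|\le m(L^2-x^2)^{-1/2}\max_{[-L,L]}|f|$ for $|x|<L$. Therefore
$$|f(\varepsilon)-f(0)|\le\frac{2m\varepsilon}L\max_{[-L,L]}|f|=\frac\alpha{100}\max_{[-L,L]}|f|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-L,L]$ with $\|\nu\|\le\alpha/100$ and $\int f\,d\nu=f(\varepsilon)-f(0)$ for all such $f$. Its positive and negative parts have the same mass $q\le\alpha/200$. Let
$$Q_0=\frac{\delta_0+\nu_+}{1+q},\qquad Q_1=\frac{\delta_\varepsilon+\nu_-}{1+q}.$$
The moments $M_j$ of $\xi=\delta_0+\nu-\delta_\varepsilon$ vanish for $j\le m$, and $|M_j|\le(\alpha/60)L^j$ for $j>m$. Since $p_0\ge\phi/(1+q)$, the Hermite expansion gives
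$$\Delta\le\int\frac{(\xi*\phi)^2}\phi=\sum_{j>m}\frac{M_j^2}{j!}\le\frac{\alpha^2}{3600}\sum_{j>m}\Big(\frac e{16}\Big)^j\le\frac{\alpha^24^{-m}}{3600}.$$
As $4^{-m}\le\min\{1,b'\}$, Lemma 4.1 applies with $\mu_0=0$ and $\mu_1=\varepsilon=\Omega(\alpha\psi(b'))$. □

*Proof of Theorem 1.4, lower bound.* Let $f$ be the Laplace density, let $q=\alpha/40$, and let $0<h\le1$. Take $Q_0=(1-q)\delta_0+q\delta_h$ and $Q_1=\delta_{qh}$, with $\mu_0=0$ and $\mu_1=qh$. Then
$$p_0(y)-p_1(y)=(1-q)f(y)+qf(y-h)-f(y-qh).$$
The function $x\mapsto f(y-x)$ is $O(f(y))$-Lipschitz on $[0,h]$, so this difference is $O(qhf(y))$. If $y\notin[0,h]$, that function also has second derivative $O(f(y))$, and the difference is $O(qh^2f(y))$. Since $p_0\ge f/2$, we get $\Delta=O(\alpha^2h^3)$. Apply Lemma 4.1 with $h$ a small constant times $\min\{1,b'\}^{1/3}$. □

## 4.2 The Statistical Query Lower Bound

A statistical query is a function $f:\mathbb R^d\to[-1,1]$. An oracle with tolerance $\tau$ may answer with any number within $\tau$ of $\mathbb Ef(y_i)$.

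**Lemma 4.2.** *Under the hypotheses of Theorem 1.3, let $\varepsilon=\alpha\sqrt b/(96m^3)$. There is a one-dimensional adversary for the mean $\varepsilon$ with $\Pr[z\ne\varepsilon]\le\alpha/2$ and $I(z;\eta)\le b\alpha$. Its output density $A$ has the same first $m$ moments as $\phi$, and $\int A^2/\phi\le8$.*

*Proof.* Put $\gamma=\alpha/2$ and $L=\sqrt b/2\ge m$, so that $\varepsilon=\gamma L/(24m^3)\le1$. Let $U$ be the uniform density on $[-L,L]$, and let $P_j$ be the Legendre polynomials. Define
$$q(x)=\sum_{j=1}^m(2j+1)c_jP_j(x/L),\qquad c_j=\frac1\gamma\,\mathbb E\Big[P_j\Big(\frac GL\Big)-P_j\Big(\frac{G+\varepsilon}L\Big)\Big].$$
By orthogonality, $\int qU=0$, and $A(x)=\phi(x-\varepsilon)+\gamma q(x)U(x)$ has the same first $m$ moments as $\phi$.

V. A. Markov's coefficient inequality [BE95] states that a polynomial $P$ of degree $j$, bounded by $1$ on $[-1,1]$, has $|P^{(r)}(0)|\le j^r$. Hence $|P_j'(x)|\le je^{j|x|}$ for all real $x$. Since $j\le L$,
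$$|c_j|\le\frac{j\varepsilon}{\gamma L}\,\mathbb Ee^{|G|+1}\le\frac{8j\varepsilon}{\gamma L}.$$
It follows that $|q|\le24m^3\varepsilon/(\gamma L)=1$ on $[-L,L]$. So $(1+q)U$ is a density.

The adversary looks at $x=\varepsilon+\eta$ and corrupts with probability
$$\kappa(x)=\frac{\gamma U(x)}{\phi(x-\varepsilon)}\le\gamma e^{2L^2}=\gamma e^{b/2}\le1.$$
The last inequality uses $b\le\log(e/\alpha)$. To corrupt, it draws $Y'$ from $(1+q)U$ and sets $z=Y'-\eta$. The corruption probability is $\gamma$, and the output density is $\phi(\cdot-\varepsilon)-\gamma U+\gamma(1+q)U=A$.

Given $\eta$, the law of $z$ consists of an atom at $\varepsilon$ and a density that is supported in $[-3L,3L]$ and bounded by $\kappa(x)/L$. Compare it with the fixed distribution $(1-\gamma)\delta_\varepsilon+\gamma\,\mathrm{Unif}[-3L,3L]$. The likelihood ratio is at most $1/(1-\gamma)$ on the atom and at most $6e^{b/2}$ elsewhere. Thus
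$$I(z;\eta)\le(1-\gamma)\log\frac1{1-\gamma}+\gamma\Big(\frac b2+\log6\Big)\le\gamma\Big(\frac b2+3\Big)\le b\alpha.$$
Finally, $\int A^2/\phi\le2e^{\varepsilon^2}+2\gamma^2e^{L^2/2}\le2e+2\le8$. □

*Proof of Theorem 1.3.* We use the pairwise correlation argument of [FGR+17; DKS17]. Random sampling gives a set $\mathcal V$ of $2^{\Omega(\sqrt d)}$ unit vectors with pairwise inner products at most $d^{-1/4}$ in absolute value.

For $v\in\mathcal V$, take $\mu=\varepsilon v$, apply Lemma 4.2 along $v$, and leave the orthogonal directions uncorrupted. This adversary meets the hypotheses of the theorem. Its output has density $1+g_v$ with respect to $N(0,I)$, where
$$g_v(y)=\frac{A(v^{\mathrm T}y)}{\phi(v^{\mathrm T}y)}-1=\sum_{j>m}e_jH_j(v^{\mathrm T}y),\qquad\sum_je_j^2\le8,$$
and $H_j$ are the orthonormal Hermite polynomials. Put $\delta=d^{-(m+1)/4}$. In $L^2(N(0,I))$, for distinct $v,v'\in\mathcal V$,
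$$|\langle g_v,g_{v'}\rangle|=\Big|\sum_{j>m}e_j^2(v^{\mathrm T}v')^j\Big|\le8\delta.$$
Suppose a query $f$ has $|\langle f,g_v\rangle|>4\sqrt\delta$ for $k\ge1$ vectors $v$. Summing with signs and applying Cauchy–Schwarz gives $16k^2\delta<8k+8k^2\delta$. So $k<1/\delta$.

Suppose the algorithm makes at most $T$ queries, all of tolerance at least $4\sqrt\delta$. Let the oracle answer with the expectation under $N(0,I)$ whenever this is allowed, and fix the algorithm's coins. Then for all but $T/\delta$ vectors $v$, the algorithm receives the same answers and returns the same point.

The means $\varepsilon v$ are $\varepsilon$-separated, and the permitted error is less than $\varepsilon/2$. So that point is correct for at most one $v$. Success probability $2/3$ therefore requires $T/\delta+1\ge\frac23|\mathcal V|$. For $d$ large in terms of $m$, this gives $T\ge2^{\Omega(\sqrt d)}$. □

# Chapter 5. Future Work

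For $b\le1$, our Gaussian bounds match once $\alpha^2n$ exceeds a power of $d\log n$ larger than one. We have not determined the rate for $n$ closer to $d$. The additive sample bound of [DIKP25] may well persist under leakage.

For Laplace noise we treated only one dimension. Running our estimator on each coordinate loses a factor that grows with $d$, and we do not know the optimal dependence on $b$ for the multivariate distribution.

Finally, Li's motivation was regression, where the adversary sees the covariates but not the noise. It would be interesting to know whether consistent regression also survives $o(n)$ bits of leakage, and whether a constant number of bits per outlier is again the computational threshold.
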